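# Knot pinning and the posterior variance in Bayesian intensity smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the posterior variance under a free-knot spline prior is caused by the knots. We answer this for the prior that Belitser, Serra and van Zanten proposed for the intensity of a periodic Poisson process. For smooth intensities, asymptotically all of the variance comes from the knots. After $n$ periods each knot carries a number of degrees of freedom that grows like $(\log n)^{1/3}$, and we determine the exact constant and the spatial profile of the expected posterior variance. The exponent arises because the knots form an elastic chain that is pinned by the noise. The constant is the ground state energy of a directed polymer on the circle. The proof rests on a sharp stability theorem for best spline approximation of every order. As a consequence, credible sets fail to cover the truth even when inflated by any factor $o((\log n)^{1/3})$.

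## 1 Introduction

Splines with a random number of randomly placed knots are a standard tool in Bayesian curve fitting (Denison et al., 1998; DiMatteo et al., 2001). Building on Belitser and Serra (2014), Belitser, Serra and van Zanten (2015) use such a prior for a periodic Poisson intensity. They prove that the posterior contracts at the optimal rate, up to a logarithm. Their analysis of call centre data is displayed in two panels, one with pointwise credible intervals and one with a histogram of the sampled knots. This paper concerns the link between the panels: how much of the width of the intervals is due to uncertainty about the knots?

There are two natural guesses. The first is that a knot is one more parameter, so that freeing the knots multiplies the variance by a constant. In this spirit Friedman and Silverman (1989) charge about three degrees of freedom per knot. The second starts from the fact that the error of a spline approximation oscillates from knot to knot. Sliding all the knots changes the phase of this error but hardly its size. If the posterior averaged over the phase, the whole approximation error would turn into variance, giving a factor of order $\log n$. We show that both guesses are wrong: the factor is asymptotic to a constant times $(\log n)^{1/3}$.

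The closest statistical results concern the coverage of credible sets. For sieve priors with one model of each dimension, Rousseau and Szabó (2020) show that inflating credible balls by order $\sqrt{\log n}$ suffices under a polished tail condition, and that it is necessary in regression examples. In their setting a model of dimension $k$ has squared spread of order $k/n$. Ohn (2026) treats neural networks, where the basis functions move as they do here. He notes that the spread is then not determined by the number of parameters and that no lower bound on it is known. He computes it at truths for which one hidden unit is selected. We know of no earlier determination of even the order of the spread when the number of free knots grows.

The exponent has a short heuristic explanation. Each knot costs about $\log n$ units of log posterior mass, so the approximation error is $\sqrt{\log n}$ standard errors high. Changing its phase by a fixed amount over $k$ knots costs $(\log n)/k$, because the knots are no longer optimally spaced. Matching the phase to the noise on these knots gains $\sqrt{k\log n}$. The two effects balance at $k\asymp(\log n)^{1/3}$, where the gain per knot is also $(\log n)^{1/3}$. This scaling argument is due to Larkin (1970) and Imry and Ma (1975), and Fukuyama and Lee (1978) applied it to charge density waves. Our work consists in proving that it governs the posterior, with exact constants.

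Section 2 describes the procedure and Section 3 states the results. Section 4 contains concluding remarks, and the proofs are in the appendix.

## 2 The smoothing procedure

### 2.1 Data and statistical model

We take the period to be $1$ and observe $n$ full periods. Superposing them gives a Poisson process $N$ on $[0,1]$ with intensity $n\lambda_0$. The log-likelihood ratio is
$$\ell(\lambda)=\int\log(\lambda/\lambda_0)\,dN-n\int(\lambda-\lambda_0)\,dx .$$
We write $\mathbb E$ for expectation under $\lambda_0$ and $\|\cdot\|$ for the $L^2$-norm.

### 2.2 Prior on the intensity function

Fix an order $q\ge2$ and bounds $0<M_1<M_2$. The prior $\Pi$ of Belitser et al. (2015) is the law of $\lambda=\sum_{i\le J}\theta_iB_i$, where the $B_i$ are the B-splines of order $q$ with inner knots $\mathbf k$, and:

1. $J-q$ has a fixed Poisson distribution.
2. Given $J$, the knots $\mathbf k$ form a uniformly chosen subset of $J^{-2}\mathbb Z\cap(0,1)$ of size $J-q$.
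3. Given $J$ and $\mathbf k$, the $\theta_i$ are independent and uniform on $[M_1,M_2]$.

### 2.3 Posterior inference

Let $\hat\lambda_n(x)$ and $\sigma_n^2(x)$ be the posterior mean and variance of $\lambda(x)$. Let $\tilde\sigma_n^2(x)$ be the posterior mean of $\operatorname{Var}(\lambda(x)\mid N,\mathbf k)$. Then $\sigma_n^2-\tilde\sigma_n^2$ is the part of the variance explained by the knots.

## 3 Theoretical results

### 3.1 Stiffness of the knots

A *monospline* on $[0,L]$ is a function $R(x)=x^q/q!-s(x)$, where $s$ is a spline of order $q$. Let $\#R$ be its number of knots in $(0,L)$, counted with multiplicity. After rescaling, the error of a spline approximation to a smooth function is locally close to a monospline.

Let $b_r$ be the $1$-periodic function that equals the $r$th Bernoulli polynomial divided by $r!$ on $[0,1)$. Put
$$\beta_r=\int_0^1b_r^2=\frac{2\zeta(2r)}{(2\pi)^{2r}},\qquad\beta=\beta_q .$$
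Among periodic monosplines with one knot per unit length, the translates of $b_q$ have the least norm (see Zhensykbaev, 1981). Barrow and Smith (1978) found the corresponding first order asymptotics of free-knot approximation. We need the next order. Define the *excess*
$$\mathcal E(R)=\|R\|^2+2q\beta\,\#R-(2q+1)\beta L, \tag{1}$$
which is bounded in $L$ for translates of $b_q$.

Let $\mathbb T=\mathbb R/\mathbb Z$, with distance $|\cdot|$. Given an integer $K$, put $m=\lfloor L/K\rfloor$. For $\phi\in\mathbb T^m$ let $b^\phi(x)=b_q(x+\phi_l)$ on $[(l-1)K,lK)$, let $b^\phi=0$ on $[mK,L]$, and put
$$D(\phi)=\frac{q(2q+1)\beta}{K}\sum_{l<m}|\phi_{l+1}-\phi_l|^2 .$$

**Theorem 1 (Sharp stability of monosplines).** *For $q\ge2$ and $\eta\in(0,1)$ there are $K$ and $C$ such that the following holds for all $L>0$.*

*(i) For every monospline $R$ there is a $\phi$ with*
$$(1-\eta)D(\phi)+C^{-1}\|R-b^\phi\|^2\le\mathcal E(R)+C .$$

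*(ii) For every $\phi$ there is a monospline $R$, with $|R|\le1$ and simple knots at least $1/2$ apart, such that*
$$\mathcal E(R)+C^{-1}\|R-b^\phi\|^2\le(1+\eta)D(\phi)+C .$$

So a nearly optimal error is a Bernoulli wave with a slowly varying phase, and the price of varying the phase is a Dirichlet energy. Part (i) makes no assumption on the knots or coefficients.

### 3.2 The pinning constant

Let $V_1,V_2,\dots$ be independent centred Gaussian processes on $\mathbb T$ with covariance $b_{2q}(\phi-\phi')/b_{2q}(0)$. For $\gamma>0$ define
$$\Gamma_m(\gamma)=\mathbb E\max_{\phi\in\mathbb T^m}\Big[\gamma\sum_{l\le m}V_l(\phi_l)-\frac12\sum_{l<m}|\phi_{l+1}-\phi_l|^2\Big]. \tag{2}$$

**Theorem 2 (Weak pinning limit).** *The limit $\Gamma(\gamma)=\lim_m\Gamma_m(\gamma)/m$ exists, and $0\le\Gamma_m(\gamma)-m\Gamma(\gamma)\le1/8$. Moreover,*
$$\Lambda_q=\lim_{\gamma\downarrow0}\gamma^{-4/3}\,\Gamma(\gamma)$$
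*exists and lies in $(0,\infty)$.*

Problem (2) describes a directed polymer at zero temperature. It is a discrete-time form of the action for the randomly forced Burgers equation studied by E et al. (2000), although we use none of that theory.

### 3.3 Posterior variance for the spline prior

Define
$$\kappa_n=\frac{q+1}{2q+1}\log n,\qquad \rho_n(x)=\bigg(\frac{q\beta\,n\,\lambda_0^{(q)}(x)^2}{\kappa_n\,\lambda_0(x)}\bigg)^{\frac1{2q+1}},\qquad j_n=\int_0^1\rho_n . \tag{3}$$
Here $\kappa_n$ is the price of a knot, and $\rho_n$ is the knot density that balances this price against the approximation error. Put
$$d_n=\frac43\,\Lambda_q\bigg(\frac{(q+1)\log n}{q^2(2q+1)^2}\bigg)^{1/3}. \tag{4}$$

**Theorem 3 (Posterior variance).** *Suppose that $M_1<\lambda_0<M_2$ on $[0,1]$, and that $\lambda_0^{(q)}$ is Lipschitz and not identically zero. Then for every continuous $w$,*
$$\mathbb E\int w\,\sigma_n^2\,dx=\frac{d_n}{n}\Big(\int w\,\lambda_0\,\rho_n\,dx+o(j_n)\Big). \tag{5}$$
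*Asymptotically all of this variance is due to the knots:*
$$\mathbb E\int\tilde\sigma_n^2\,dx=o\Big(\mathbb E\int\sigma_n^2\,dx\Big). \tag{6}$$
*The marginal likelihood satisfies*
$$\log\int e^{\ell}\,d\Pi=-\Big(1+\frac1{2q}\Big)\kappa_nj_n+\Big(\frac34+o_P(1)\Big)d_nj_n . \tag{7}$$

Counting one parameter per knot would suggest a local variance of $\lambda_0\rho_n/n$. Thus $d_n$ is the number of degrees of freedom per knot. It depends neither on the location nor on $\lambda_0$. The first term in (7) is what a BIC-type calculation gives. The second is of larger order than the usual corrections to such a calculation, which are $O(j_n\log\log n)$.

**Corollary (Credible sets).** *Under the assumptions of Theorem 3,*
$$\mathbb E\|\hat\lambda_n-\lambda_0\|^2\asymp(\log n)^{2/3}\;\mathbb E\int\sigma_n^2\,dx .$$
*Let $c_n=o((\log n)^{1/3})$. The $L^2$ credible ball of any fixed level centred at $\hat\lambda_n$, with its radius multiplied by $c_n$, contains $\lambda_0$ with probability tending to $0$. Moreover, the Lebesgue measure of*
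$$\{x:\ \lambda_0^{(q)}(x)\neq0,\ |\hat\lambda_n(x)-\lambda_0(x)|\le c_n\sigma_n(x)\}$$
*tends to $0$ in probability.*

By Chebyshev's inequality, the last assertion applies in particular to equal-tailed pointwise credible intervals.

## 4 Concluding remarks

Averaging over the knots increases the posterior variance by an unbounded factor. In root mean square, the error exceeds the spread by order $(\log n)^{1/3}$, compared with $\sqrt{\log n}$ in the examples of Rousseau and Szabó (2020).

Formula (5) concerns the expected variance. We have not proved that $\int\sigma_n^2$ concentrates around its mean, and so we do not claim that inflation by a large multiple of $(\log n)^{1/3}$ restores coverage. That seems to require decay of posterior correlations along the chain of knots. Also, the proof neglects $\log\log n$ against $(\log n)^{1/3}$, so (5) should not be used as a numerical approximation at realistic sample sizes.

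## A Proofs

### A.1 Proof of Theorem 1

We start with (i). It is trivial for bounded $L$, so let $L\ge20$. Identify the endpoints of $[0,L]$, which adds a knot of multiplicity at most $q$. Then split all multiple knots into simple ones, by replacing derivatives of point masses in $R^{(q)}$ by divided differences. This changes $R$ arbitrarily little in $L^2$. We may therefore assume that $R$ is $L$-periodic, with $R^{(q)}=1+\nu_0-\mu_0$ for positive measures $\nu_0,\mu_0$ having at most $\#R$ atoms in total.

The first lemma removes $\nu_0$. It adapts the zero counting that is classical in the theory of optimal quadrature (Zhensykbaev, 1981).

**Lemma 1.** *There is an $L$-periodic $F$ with $F^{(q)}=1-\mu$, where $\mu\ge0$ has at most $\#R$ atoms, such that*
$$\|F\|^2+\tfrac18\|R-F\|^2\le\|R\|^2. \tag{8}$$

*Proof.* Let
$$\Psi(y,z)=y^2+\frac{(y|y|-z|z|)^2}{4(y^2+z^2)},\qquad\Psi(0,0)=0 .$$
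Then $\Psi(z,z)=z^2$ and $\Psi(y,z)\ge y^2+(y-z)^2/8$. Also $|\partial_y\Psi-2y|\le3|y|/2$, so $\partial_y\Psi$ is continuous and has the sign of $y$.

Minimize $\int\Psi(F,R)$ over periodic $F$ with $F^{(q)}=1+\nu-\mu$, where $0\le\nu\le\nu_0$ and $\mu\ge0$ has at most $\#R$ atoms. The masses are bounded, so a minimizer exists by compactness. It satisfies (8), because $R$ is a competitor. After cancellation, $\nu$ and $\mu$ have no common atom. We show that $\nu=0$.

Let $x_1,\dots,x_p$ be the atoms of $\mu$, and let $v=\partial_y\Psi(F,R)$. Adding constants to $F$ shows that $\int v=0$. Hence there is a periodic $u$ with $(-1)^qu^{(q)}=v$ and $u(x_1)=0$. The first variation in a direction $\dot F$ is $\langle\dot F^{(q)},u\rangle$. Transferring mass between the atoms of $\mu$, and moving these atoms, gives $u(x_i)=u'(x_i)=0$ for all $i$.

The function $F^{(q-1)}$ increases except at $p$ jumps, so it has at most $2p$ sign changes on the circle. By Rolle's theorem the same holds for $F$, hence for $v$, hence for $u''$. All these functions have finitely many zeros. Therefore $u'$ has at most $2p$ zeros.

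Now $u'$ vanishes at each $x_i$ and between consecutive zeros of $u$. So $u$ has no other zeros, $u'$ has exactly $2p$, and all sign changes of $u''$ lie strictly between those of $u'$. In particular $u$ has a local extremum at each $x_i$, and thus has constant sign. Since $0<\int vF=\int u\,dx+\int u\,d\nu$, we have $u>0$ off the $x_i$. If $\nu$ had an atom $y$, decreasing $\nu(\{y\})$ and $\mu(\{x_1\})$ equally would have first variation $-u(y)<0$. This contradicts minimality. ∎

Write $\mu=\sum a_i\delta_{x_i}$, extended periodically, and $Af(x)=\int_x^{x+1}f$. Put $p_0=1$ and $p_r=(2r-1)\beta_r$. Define the measure
$$\mathsf e=\sum_{r=0}^{q-1}p_r\,(AF^{(r)})^2\,dx+2q\beta\sum_i(a_i-1)^2\delta_{x_i}.$$
The next lemma is a linear programming bound, with an auxiliary function of the type used by Cohn and Kumar (2007). We keep the remainder terms.

**Lemma 2.** $\mathsf e([0,L))\le\mathcal E(F)$.

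*Proof.* Let $S(\omega)=(2-2\cos\omega)/\omega^2$. Near $0$ we have $1/S=\sum_{r\ge0}p_r\omega^{2r}$. Put
$$P(\omega)=\sum_{r<q}p_r\omega^{2r},\qquad h(\omega)=\omega^{-2q}\big(1-S(\omega)P(\omega)\big).$$
Then $h$ is entire of exponential type $1$, it is $O(\omega^{-4})$ on the real line, and $h(0)=(2q-1)\beta$. So $h$ is the Fourier transform of an even continuous function $g$ supported in $[-1,1]$.

Inverting $\omega^{2q+2}h=\omega^2-(2-2\cos\omega)P$ on $(0,\infty)$ gives, for $0\le y\le1$,
$$g(1-y)=\sum_{r<q}(-1)^{q-1-r}p_r\frac{y^{2q+1-2r}}{(2q+1-2r)!}=2q\int_0^yU-yU(y),$$
where
$$U(y)=(-1)^q\big(b_{2q}(y)-b_{2q}(0)\big)=2\sum_{k\ge1}\frac{1-\cos2\pi ky}{(2\pi k)^{2q}} .$$
The second expression for $g$ follows by expanding the Bernoulli polynomial. It gives $g(0)=2q\beta$. The Cusa–Huygens inequality $3(z-\sin z)\ge z(1-\cos z)$ for $z\ge0$, applied term by term, gives $g\ge0$.

For nonzero $\omega\in2\pi\mathbb Z/L$ we have $|\hat\mu(\omega)|^2=\omega^{2q}|\hat F(\omega)|^2$. Poisson summation and Parseval's identity yield
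$$\sum_{x_i\in[0,L)}\sum_la_ia_l\,g(x_i-x_l)=(2q-1)\beta L+\|F\|^2-\sum_{r<q}p_r\|AF^{(r)}\|^2 .$$
The left side is at least $2q\beta\sum a_i^2$. Since $\sum a_i=L$ over one period, $\sum a_i^2=\sum(a_i-1)^2+2L-\#F$. Rearranging proves the lemma. ∎

For $k\in\mathbb Z$ put $e_k=\mathsf e([k-9,k+9])^{1/2}$.

**Lemma 3.** *There are $\psi_k\in\mathbb T$ such that*
$$|F^{(r)}(x)-b_{q-r}(x+\psi_k)|\lesssim e_k\qquad(|x-k|\le5,\ 0\le r\le q-2). \tag{9}$$
*In particular $|\psi_{k+1}-\psi_k|\lesssim e_k+e_{k+1}$. If $e_k$ is below a constant $c$, then the knots in $[k-5,k+5]$ lie within $O(e_k)$ of $\mathbb Z-\psi_k$ and have gaps $1+O(e_k)$. All constants depend only on $q$.*

*Proof.* Take $k=0$ and $e=e_0$. We have
$$(AF^{(q-1)})'(x)=1-\mu((x,x+1]). \tag{10}$$
Testing (10) against a bump function gives $\mu([-8,8])\lesssim1+e$.

Along any sequence of configurations with $e\to0$, every vague limit of $\mu$ on $(-8,8)$ is integer valued and gives mass one to almost every unit interval. It is therefore the counting measure of a translate of $\mathbb Z$. So for $e\le c$ there is a translate of $\mathbb Z$ with exactly one knot within $1/10$ of each of its points in $[-7,7]$, and there are no other knots in $[-6,6]$.

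Near such a knot $x_i$, the right side of (10) is $O(e)$, except between $x_i$ and $x_{i+1}-1$, where it is $\pm1+O(e)$. Testing again gives $|x_{i+1}-x_i-1|\lesssim e$. Take $\psi_0=-x_i$ for one of these knots. Then $F^{(q-2)}-b_2(\cdot+\psi_0)$ is within $O(e)$ of an affine function on $[-5,5]$. If $e>c$, this last statement holds for any $\psi_0$, by the mass bound.

Integrating, $F-b_q(\cdot+\psi_0)$ is within $O(e)$ in $C^{q-2}[-5,5]$ of a polynomial $P$ of degree less than $q$. Since $Ab_q=0$, we get $\|AP\|_{L^2[-5,4]}\lesssim e$. The operator $A$ is injective on polynomials, so $P=O(e)$. ∎

We now extract the sharp constant. Let $K_0$ be a large integer, $k'=k+K_0$, $\Delta=|\psi_{k'}-\psi_k|$ and $\bar e=e_k+e_{k'}$. Suppose that $e_k,\dots,e_{k'}\le c_1$, where $c_1$ is sufficiently small given $K_0$ and $\eta$. Then $\Delta\lesssim K_0c_1$ is small.

For $x\in[k,k+1]$ and $r<q$, (9) gives
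$$\sum_{l=0}^{K_0-1}AF^{(r)}(x+l)=\int_x^{x+K_0}F^{(r)}=b_{q-r+1}(x+\psi_{k'})-b_{q-r+1}(x+\psi_k)+\text{const}+O(\bar e).$$
The difference of Bernoulli functions has mean zero, and its squared norm is $(1+o(1))\beta_{q-r}\Delta^2$ as $\Delta\to0$. By Cauchy–Schwarz,
$$K_0\int_k^{k'}(AF^{(r)})^2\ge(1-\eta)\beta_{q-r}\Delta^2-C_\eta\bar e^2,$$
with $C_\eta$ independent of $K_0$.

Next let $y$ and $y'$ be the first knots at or after $k$ and $k'$. On the knot interval ending at $y$, the function $F^{(q-1)}$ has slope one and, by (9), integral $O(e_k)$. Hence $F^{(q-1)}(y-)=1/2+O(e_k)$, and similarly at $y'$. It follows that
$$\sum_{k\le x_i<k'}a_i=y'-y+O(\bar e)\equiv\psi_k-\psi_{k'}+O(\bar e)\pmod 1 .$$
The sum has at most $K_0+2$ terms, so $(K_0+2)\sum(a_i-1)^2\ge(\Delta-C\bar e)_+^2$.

Euler's identity $\sum_{r=1}^{q-1}\beta_r\beta_{q-r}=(2q+1)\beta$ and the symmetry $r\leftrightarrow q-r$ give
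$$2q\beta+\sum_{r<q}p_r\beta_{q-r}=q(2q+1)\beta .$$
Adding the preceding bounds, we obtain for large $K_0$
$$(1-\eta)\,q(2q+1)\beta\,\frac{\Delta^2}{K_0}\le\mathsf e([k,k'))+\frac{C_\eta\bar e^2}{K_0}. \tag{11}$$

Write $E=\mathsf e([0,L))$, so that $\sum_{0\le k\le L}e_k^2\lesssim E$. Fix $K_0$ so large that the last terms in (11) sum to at most $\eta E$. Let $K$ be a multiple of $K_0$, and put $\phi_l=\psi_{(l-1)K}$.

On a stretch $[(l-1)K,lK]$ where all $e_k\le c_1$, sum (11) and use Cauchy–Schwarz. There are $O(E/c_1^2)$ other stretches. Each contributes $O(1/K)$ to $D(\phi)$, so together they contribute at most $\eta E$ when $K$ is large. Thus $(1-\eta)D(\phi)\le(1+2\eta)E$.

Lemma 3 also gives $\|F-b^\phi\|^2\le C_K(E+1)$. Lemmas 1 and 2 give $E+\|R-F\|^2/8\le\mathcal E(R)$. Since $\eta$ was arbitrary, (i) follows, and it holds for arbitrarily large $K$.

For (ii), lift $\phi$ to real numbers with increments at most $1/2$ in size. Let $\varphi$ interpolate linearly between the values $\varphi((l-1)K)=\phi_l$, and be constant beyond the first and last of these points. Define knots by $x_i+\varphi(x_i)=i$. The gaps $h_i=x_{i+1}-x_i$ are $1+O(1/K)$.

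On $[x_i,x_{i+1}]$ the function $x^q/q!-h_i^qb_q((x-x_i)/h_i)$ coincides with a polynomial of degree less than $q$. Expand this polynomial in B-splines, and let $\theta_i$ be the coefficient of the B-spline $B_i$ supported on $[x_i,x_{i+q}]$. Put $R=x^q/q!-\sum\theta_iB_i$.

The polynomial $y\mapsto R(x_i+h_iy)$ on $[0,1]$ depends only on $h_{i-q},\dots,h_{i+q}$, and does so smoothly. It equals $h_i^qb_q(y)$ when these gaps are equal. This gives $|R|\le1$ for large $K$, and $\|R-b^\phi\|^2\le C_K(D(\phi)+1)$. It also gives, with constants $c_l$,
$$\int_{x_i}^{x_{i+1}}R^2=\beta h_i^{2q+1}+\sum_{|l|\le q}(h_{i+l}-h_i)\Big(c_l+O\big(\max_{|l'|\le q}|h_{i+l'}-1|\big)\Big).$$
On summing over $i$, the terms with $c_l$ telescope to $O(1)$. The remaining error terms vanish except at $O(1)$ indices near each multiple of $K$, so they total $O(D(\phi)/K)$.

By Jensen's inequality, $h_i^{2q+1}\le\int_{x_i}^{x_{i+1}}(1+\varphi')^{-2q}$. Also $\#R=\int_0^L(1+\varphi')+O(1)$. Hence
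$$\mathcal E(R)\le\beta\int_0^L\big[(1+\varphi')^{-2q}-1+2q\varphi'\big]+O\big(1+D(\phi)/K\big)=\big(1+O(1/K)\big)D(\phi)+O(1).$$
This proves (ii) for all large $K$. ∎

### A.2 Proof of Theorem 2

Joining two paths costs at most $1/8$. So $\Gamma_m$ is subadditive and $\Gamma_m-1/8$ is superadditive, which proves the first assertion. The function $\Gamma$ is convex, hence continuous.

We can realize $V(\phi)=\beta^{-1/2}\int_0^1b_q(x+\phi)\,dW(x)$ for a Brownian motion $W$. Since $b_{q-1}$ has bounded variation, $\|V'\|_\infty\lesssim\|W\|_\infty$.

On a group of $K$ consecutive sites, put $S_i=V_i+\dots+V_K$. Summation by parts gives
$$\gamma\sum_{i=1}^K\big(V_i(\phi_i)-V_i(\phi_1)\big)=\gamma\sum_{i=2}^K\big(S_i(\phi_i)-S_i(\phi_{i-1})\big)\le\frac\eta2\sum_{i=2}^K|\phi_i-\phi_{i-1}|^2+\frac{\gamma^2}{2\eta}\sum_{i=2}^K\|S_i'\|_\infty^2 .$$
The last term has mean $O(\gamma^2K^2/\eta)$, and $S_1$ is distributed as $\sqrt KV$. The sum of the $K$ squared increments between the first sites of adjacent groups is at least $1/K$ times the squared total increment. Therefore
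$$\Gamma(\gamma)\le\frac{1-\eta}{K^2}\,\Gamma\Big(\frac{\gamma K^{3/2}}{1-\eta}\Big)+\frac{C\gamma^2K}{\eta}.$$
Fix $u>0$ and take $K=\lceil((1-\eta)u/\gamma)^{2/3}\rceil$. Then
$$\limsup_{\gamma\downarrow0}\gamma^{-4/3}\Gamma(\gamma)\le(1-\eta)^{-1/3}u^{-4/3}\Gamma(u)+Cu^{2/3}/\eta<\infty .$$
Let $u\downarrow0$ along a sequence attaining the lower limit, and then let $\eta\downarrow0$. This shows that $\Lambda_q$ exists and is finite.

For positivity, choose on each group the better of two tent-shaped paths that go from $0$ to $\pm1/4$ and back. Each costs $O(1/K)$. The difference of their gains is Gaussian with variance of order $\gamma^2K$. Hence $K\Gamma(\gamma)\ge c\gamma\sqrt K-C/K$. Taking $K$ to be a large multiple of $\gamma^{-2/3}$ gives $\Lambda_q>0$. ∎

### A.3 Proof of Theorem 3

Write $j=j_n$, $\kappa=\kappa_n$, $\varepsilon=j^{-q}$ and $\tau=j\log\log n$. Then $n\varepsilon^2\asymp j\log n$ and $\tau=o(d_nj)$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$. We write $X_n=o^*(y_n)$ if, for every $\eta>0$, $|X_n|\le\eta y_n$ w.o.p.

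Fix a Lipschitz function $w$ and large constants $C_1,C_2$. Put
$$\mathcal B=\{J\le C_1j,\ \|\lambda-\lambda_0\|\le C_2\varepsilon\},\qquad \xi(\lambda)=\int w\,\frac{\lambda-\lambda_0}{\lambda_0}\,(dN-n\lambda_0\,dx).$$
We will estimate $\int_{\mathcal B}e^{\ell+u\xi}\,d\Pi$ for small fixed $u$. This determines $\xi$ under the posterior, and an exact identity then turns $\xi$ into the variance. Throughout, $t=1+uw$, with $|uw|\le1/2$.

Divide $[0,1]$ into *blocks* $I=[x_I,x_I+H)$ and define a finer scale $\delta$ by
$$1/H=\lceil j/\log n\rceil,\qquad\delta=H/\lceil(\log n)^{2q+3}\rceil .$$
A bar over a function means that it is frozen at $x_I$ on each block. Let $T$ equal, on each block, the Taylor polynomial of $\lambda_0$ of degree $q$ at $x_I$.

By the theorem of Komlós et al. (1975), we may construct a Brownian motion $W$ such that, w.o.p.,
$$\sup_x\Big|N([0,x])-n\int_0^x\lambda_0-\int_0^x\sqrt{n\lambda_0}\,dW\Big|\le\log^2n .$$
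Write $W(g)=\int g\,dW$. For a spline $s$ put
$$f_s=\sqrt{n/\bar\lambda_0}\,(s-T),\qquad Q(s)=W(\bar tf_s)-\tfrac12\|f_s\|^2 .$$

Call a function $g$ *negligible* if $|g|\le n$, $\|g\|^2\lesssim j/\log n$, and $g$ consists of $O(j)$ pieces taken from a fixed finite-dimensional space of Lipschitz functions.

**Lemma 4.** *(a) W.o.p., $W(g)=O(j)$ uniformly over negligible $g$.*

*(b) Given at most $e^x$ deterministic subspaces of dimension at most $x$, with probability at least $1-e^{-x}$ we have $|W(g)|\le C\sqrt x\,\|g\|$ on all of them.*

*Proof.* Rounding the breakpoints shows that the negligible functions have $L^2$-entropy $O(j\log(n/r))$ at radius $r$. Dudley's bound and Gaussian concentration give (a). Part (b) is a union bound for $\chi^2$ variables. ∎

In particular, if $\|f_s\|^2\lesssim j\log n$ and $f_s-f_{s'}$ is negligible, then $Q(s)=Q(s')+O(j)$.

We use three facts about splines, all with constants depending only on $q$.

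- **Stability.** If $s=\sum\theta_iB_i$, then $|\theta_i|\lesssim\sup_{\operatorname{supp}B_i}|s|$ and $\sum\theta_i^2|\operatorname{supp}B_i|\lesssim\|s\|^2$ (DeVore and Lorentz, 1993, Chapter 5).
- **Projection.** The orthogonal projection onto splines with arbitrary knots is bounded in the uniform norm (Shadrin, 2001).
- **Continuity in the knots.** Moving the knots of $B_i$ by at most $r$ changes it by at most $2r$ in $L^1$. Indeed, $B_i$ is the difference of the distribution functions of uniformly random convex combinations of its first $q$ and its last $q$ knots (Curry and Schoenberg, 1966).

A B-spline whose knots all coincide is taken to be zero.

**Lemma 5.** *Let $s$ be a spline with $O(j)$ knots, gaps at most $H$, and $\|s-\lambda_0\|_\infty\lesssim H^q$. Move each inner knot by at most $\delta$ within $[0,1]$, weakly preserving their order. Then there is a spline $s'$ on the new knots such that $\|s'-\lambda_0\|_\infty\lesssim H^q$ and $f_s-f_{s'}$ is negligible.*

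*Proof.* For a polynomial $P$ of degree less than $q$, let $\pi_i(P)$ be its $i$th B-spline coefficient. This is the polar form of $P$ evaluated at the interior knots of $B_i$. Primes refer to the new knots. Let $P_i$ be the Taylor polynomial of $\lambda_0$ of degree $q-1$ at a point of $\operatorname{supp}B_i$. Set
$$\theta_i'=\theta_i+(\pi_i'-\pi_i)(P_i).$$

On a given block, let $P$ be the Taylor polynomial of degree $q-1$ at $x_I$. Write $s-P=\sum c_iB_i$ and $s'-P=\sum c_i'B_i'$. For the indices that matter on this block, stability gives $c_i=O(H^q)$, and
$$c_i'-c_i=(\pi_i'-\pi_i)(P_i-P)=O(\delta H^{q-1}).$$
Hence $\|s-s'\|_\infty\lesssim H^q$ and $\|s-s'\|_1\lesssim j\delta H^q$. So $n\|s-s'\|^2\lesssim nj\delta H^{2q}\lesssim j/\log n$. ∎

**Step 1: Gaussian approximation.** W.o.p., uniformly on $\mathcal B$,
$$\ell(\lambda)+u\xi(\lambda)=Q(\lambda)+O(j). \tag{12}$$

To see this, put $g=(\lambda-\lambda_0)/\lambda_0$. The knot gaps are at least $(C_1j)^{-2}$. Inverse inequalities for polynomials on intervals of length $\asymp j^{-2}$ therefore give
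$$\|g\|_\infty\lesssim j^{1-q},\qquad\|g'\|\lesssim j^{2-q}. \tag{13}$$
The mean of $\ell(\lambda)$ is then $-\frac n2\int g^2\lambda_0+O(\log n)$.

The function $\log(1+g)-g$ has supremum and total variation $O(j^{2-2q})$. Integration by parts bounds its integral against $dN-n\lambda_0\,dx$ by $O(j^{2-2q}\sqrt n\log n)=o(j)$. In the same way,
$$\int tg\,(dN-n\lambda_0\,dx)=W(tg\sqrt{n\lambda_0})+O(\log^2n).$$
Finally, $tg\sqrt{n\lambda_0}-\bar tf_\lambda$ and $g\sqrt{n\lambda_0}-f_\lambda$ are negligible, since their norms are $O(H\sqrt n\,\varepsilon+\sqrt nH^{q+1})=o(1)$. This proves (12).

**Step 2: reduction to the polymer.** Consider splines $s$ with $q$-fold knots at the block boundaries. Let $J(s)$ be the dimension of the spline space. Put $\alpha^2=\kappa/(q\beta)$, $\rho_I=\rho_n(x_I)$ and $L_I=H\rho_I$. If $\rho_I>0$, then by (3),
$$f_s(x_I+y/\rho_I)=\pm\alpha\sqrt{\rho_I}\,R_I(y),\qquad0\le y<L_I,$$
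where $R_I$ is a monospline and the sign is that of $-\lambda_0^{(q)}(x_I)$.

Fix $\eta$, and take $K$ from Theorem 1. For a collection $\phi=(\phi_I)$ of phase vectors, define $g_\phi$ by the last display with $b^{\phi_I}$ in place of $R_I$, and by $g_\phi=0$ where $\rho_I=0$. Put
$$\mathcal D(\phi)=\frac{\alpha^2}2\sum_ID(\phi_I),\qquad a_n=\Big(1+\frac1{2q}\Big)\kappa j .$$

There are $O(j/\kappa)$ blocks. Also $\kappa\sum L_I=\kappa j+o(j)$, since $\rho_n/j$ is a fixed Hölder continuous function. Summing Theorem 1 over the blocks gives two statements, with a constant $c=c(\eta)>0$. First, for every $s$ there is a $\phi$ with
$$\tfrac12\|f_s\|^2+\kappa J(s)\ge a_n+(1-\eta)\mathcal D(\phi)+c\|f_s-g_\phi\|^2-O(j). \tag{14}$$
Second, for every $\phi$ there is an $s=s_\phi$ with
$$\tfrac12\|f_s\|^2+\kappa J(s)\le a_n+(1+\eta)\mathcal D(\phi)-c\|f_s-g_\phi\|^2+O(j). \tag{15}$$
On blocks with $\rho_I=0$ the contribution to (14) is trivial, and in (15) we take $s_\phi=T$ there. We have $J(s_\phi)\lesssim j$ and $\|s_\phi-\lambda_0\|_\infty\lesssim\varepsilon$, with constants independent of $\eta$.

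Rounding the phases to multiples of $\lceil\log n\rceil^{-2}$ changes $g_\phi$ by a negligible function and $\mathcal D(\phi)$ by $O(j)$. There are $e^{O(\tau)}$ rounded collections.

For fixed $z>0$ let $G(z)=\max_\phi[W(\bar tg_\phi)-z\mathcal D(\phi)]$. This maximum splits over the blocks. Each stretch of length $K$ contributes an independent copy of $t(x_I)\sqrt{K\kappa/q}\,V$ to $W(\bar tg_\phi)$. Hence
$$\mathbb EG(z)=\frac{z(2q+1)\kappa}{K}\sum_I\Gamma_{\lfloor L_I/K\rfloor}\bigg(\frac{t(x_I)K^{3/2}}{z(2q+1)\sqrt{q\kappa}}\bigg),$$
with $\Gamma_0=0$. The arguments tend to $0$ uniformly, so Theorem 2 applies. Since $\|g_\phi\|^2\lesssim j\log n$, Gaussian concentration gives $G(z)=\mathbb EG(z)+O(j)$ w.o.p. Therefore
$$G(z)=z^{-1/3}\,\Phi(u)+o^*(d_nj),\qquad\Phi(u)=\frac34\,d_n\int(1+uw)^{4/3}\rho_n . \tag{16}$$

**Step 3: lower bound.** Round a maximizer for $G(1+\eta)$, call the result $\phi$, and let $s=s_\phi$ and $J=J(s)$. By Lemma 4(b), w.o.p.,
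$$|W(\bar t(f_s-g_\phi))|\le c\|f_s-g_\phi\|^2+O(\tau).$$
So (15) gives $Q(s)-\kappa J\ge-a_n+G(1+\eta)-O(\tau)$.

We now bound the prior mass near $s$. Note that $j/\log n\lesssim J\lesssim j$.

- The dimension $J$ has prior probability at least $n^{-J/(2q+1)}e^{-O(\tau)}$.
- Any interval of length $3\delta$ contains at most $q+2$ knots of $s$. So we can assign to the knots disjoint ordered subintervals of $(0,1)$ of length $\asymp\delta$, each within $\delta$ of its knot. Given $J$, the prior puts one knot in each with probability at least $(c'\delta J)^{J}=e^{-O(\tau)}$.
- For each such knot vector, Lemma 5 provides a spline $s'$. By stability its coefficients are within $O(H)$ of values of $\lambda_0$, hence bounded away from $M_1$ and $M_2$. The coefficients of $\lambda$ all lie within $\sqrt{j/(n\log n)}$ of them with probability at least $n^{-qJ/(2q+1)}e^{-O(\tau)}$.

The product of these probabilities is $e^{-\kappa J-O(\tau)}$. All the resulting $\lambda$ lie in $\mathcal B$, and $f_\lambda-f_s$ is negligible. By (12) and (16), and since $\eta$ is arbitrary,
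$$\log\int_{\mathcal B}e^{\ell+u\xi}\,d\Pi\ge-a_n+\Phi(u)-o^*(d_nj). \tag{17}$$

**Step 4: upper bound.** Here we must allow for clusters of knots. Given $\mathbf k$, let $\mathbf k^+$ be obtained by making every block boundary a $q$-fold knot. Let $s^+$ be the orthogonal projection of $T$ onto the splines with knots $\mathbf k^+$. The projection acts block by block, so $\|s^+-\lambda_0\|_\infty\lesssim H^q$ by Shadrin's theorem. Put $v=f_\lambda-f_{s^+}$. Then $v\perp f_{s^+}$, and
$$Q(\lambda)=Q(s^+)+W(\bar tv)-\tfrac12\|v\|^2 . \tag{18}$$
On $\mathcal B$, both $\|v\|^2$ and $\|f_{s^+}\|^2$ are $O(j\log n)$.

Call a B-spline *narrow* if its support is shorter than $\delta/\log n$, and *wide* otherwise. Let $\nu$ be the number of narrow B-splines of $\mathbf k^+$. We need three estimates, each uniform on $\mathcal B$.

*The projection.* Round the knots $\mathbf k^+$ by the map $x\mapsto\delta\lfloor x/\delta+y\rfloor$, which fixes the block boundaries. For $y$ uniform on $[0,1)$, each narrow B-spline collapses to zero with probability at least $1-1/\log n$. So for some $y$ the rounded space has dimension at most $J-\nu+O(j/\log n)$. Lemma 5 gives a spline $s^\circ$ in this space with $Q(s^+)=Q(s^\circ)+O(j)$.

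There are only $e^{O(\tau)}$ rounded spaces, since their $O(j)$ knots lie on a grid of $j(\log n)^{O(1)}$ points. Apply (14) to $s^\circ$ and round the phases. Lemma 4 then bounds $W(\bar t(f_{s^\circ}-g_\phi))$ by $c\|f_{s^\circ}-g_\phi\|^2+O(\tau)$. Thus, w.o.p.,
$$Q(s^+)\le\kappa(J-\nu)-a_n+G(1-\eta)+O(\tau). \tag{19}$$

*The noise in the coefficients.* Put $\tau_\nu=\tau+\nu\log n$. W.o.p.,
$$|W(v)|+|W(\bar wv)|\le C\sqrt{\tau_\nu}\,\|v\|+Cj . \tag{20}$$
Indeed, $v$ and $\bar wv$ are splines with knots $\mathbf k^+$. In their B-spline expansions, round the knots of the wide terms down to multiples of $\delta/\lceil\log n\rceil^3$, and leave the narrow terms unchanged. At most $2q$ of the changed terms are nonzero at any point. By stability and continuity in the knots, the change has squared norm $O(\|v\|^2/\log^2n)$, so it is negligible. There are $n^{O(1)}$ choices for each narrow B-spline. Hence the new function lies in one of $e^{O(\tau_\nu)}$ spaces of dimension $O(j)$. Lemma 4 and a union bound over $\nu$ give (20).

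*The prior mass.* At least $J-\nu-O(j/\log n)$ of the B-splines of $\mathbf k$ are wide. Given $\mathbf k$, stability confines their coefficients, on $\mathcal B$, to a Euclidean ball of radius
$$C\varepsilon\sqrt{(\log n)/\delta}=\sqrt j\,n^{-q/(2q+1)}(\log n)^{O(1)}.$$
The volume of this ball gives $\Pi(\mathcal B\mid\mathbf k)\le n^{-q(J-\nu)/(2q+1)}e^{O(\tau)}$. Each $J\le C_1j$ has prior probability at most $n^{-J/(2q+1)}e^{O(\tau)}$. Together these imply
$$\int_{\mathcal B}\exp\Big(\kappa(J-\nu)+\frac{\nu\log n}{2q+1}\Big)\,d\Pi\le e^{O(\tau)}. \tag{21}$$

To combine the three estimates, let $|u|\le u_0\le1/4$ and put
$$X=W(v)-\tfrac12\|v\|^2,\qquad Y=uW(\bar wv)+u_0\|v\|^2 .$$
By (20) there are constants $C',C''$, independent of $u_0$ and $\eta$, with the following property. If $\|v\|^2\ge C'\tau_\nu$, then $X+Y\le0$. Otherwise $Y\le C''u_0\tau_\nu$. In both cases
$$e^{X+Y}\le e^{C''u_0\tau_\nu}(1+e^X).$$

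Fix $u_0>0$ with $C''u_0\le1/(2q+1)$ and $u_0\|w\|_\infty\le1/2$. Since $v$ is a deterministic function of $(\mathbf k,\theta)$, we have $\mathbb Ee^X=1$. Hence (21), Fubini's theorem and Markov's inequality give, w.o.p.,
$$\int_{\mathcal B}e^{\kappa(J-\nu)+X+Y}\,d\Pi\le e^{O(\tau)} .$$
Now use (12), (16), (18) and (19), and recall that $\eta$ is arbitrary. We obtain
$$\log\int_{\mathcal B}e^{\ell+u\xi+u_0\|v\|^2}\,d\Pi\le-a_n+\Phi(u)+o^*(d_nj). \tag{22}$$

**Step 5: the complement of $\mathcal B$.** By (17), $\int e^\ell\,d\Pi\ge e^{-2\kappa j}$ w.o.p. For large $C_1$ we have $\Pi(J>C_1j)\le e^{-4\kappa j}$.

The splines in the support of $\Pi$ with $J\le C_1j$ have $\varepsilon$-entropy $O(j\log n)$. On them, the Hellinger distance for one period is equivalent to the $L^2$-distance (Belitser et al., 2015, Lemma 1). So for large $C_2$ there are tests of $\lambda_0$ against $\{J\le C_1j\}\setminus\mathcal B$ with both error probabilities at most $e^{-4\kappa j}$ (Ghosal et al., 2000, Theorem 7.1). Fubini's theorem and Markov's inequality then give $\Pi(\mathcal B^c\mid N)\le e^{-j}$ w.o.p. Together with (17) and (22) at $u=0$, this proves (7).

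**Step 6: the variance.** Put $m_n=d_n\int w\rho_n$. Then $\Phi(u)-\Phi(0)=um_n+O(u^2d_nj)$. Subtract (7), which we proved with an $o^*$ remainder, from (22). Apply Chernoff's bound with $u=0$ and with small $u$ of either sign. For every $\eta>0$ this gives, w.o.p.,
$$\Pi\big(|\xi-m_n|+\|v\|^2>\eta\,d_nj\ \big|\ N\big)\lesssim e^{-j}.$$
We always have $|\xi|\lesssim n+N([0,1])$ and $\|v\|^2\lesssim n$, so we may take expectations. Since $\xi$ is affine in $\lambda$,
$$\mathbb E\,\xi(\hat\lambda_n)=m_n+o(d_nj),\qquad\mathbb E\int\|\lambda-s^+\|^2\,\Pi(d\lambda\mid N)=o(d_nj/n). \tag{23}$$

The last ingredient is a Poisson version of the identity between covariance penalties and degrees of freedom (cf. Efron, 2004). The Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that, for bounded measurable $F$,
$$\mathbb E\int F(x,N)\,dN(x)=n\,\mathbb E\int F(x,N+\delta_x)\,\lambda_0(x)\,dx .$$
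Adding a point at $x$ reweights the posterior by $\lambda(x)$. It therefore increases $\hat\lambda_n(x)$ by exactly $\sigma_n^2(x)/\hat\lambda_n(x)$. Hence
$$\mathbb E\,\xi(\hat\lambda_n)=n\,\mathbb E\int w\,\frac{\sigma_n^2}{\hat\lambda_n}\,dx .$$

Taking $w=1$ shows that $n\,\mathbb E\int\sigma_n^2\asymp d_nj$. By (13) and Step 5, $\|\hat\lambda_n-\lambda_0\|_\infty=o^*(1)$, so we may replace $\hat\lambda_n$ by $\lambda_0$ in the denominator. Replacing $w$ by $w\lambda_0$ gives (5) for Lipschitz $w$. Uniform approximation extends it to continuous $w$. Finally, $s^+$ depends only on $\mathbf k$, so the second part of (23) gives (6). ∎

### A.4 Proof of the Corollary

By (5), $\mathbb E\int\sigma_n^2\asymp\varepsilon^2(\log n)^{-2/3}$. By Step 5 above, $\mathbb E\|\hat\lambda_n-\lambda_0\|^2\lesssim\varepsilon^2$.

If $|g^{(q)}|\ge a>0$ on an interval, then the set where $|g|\le y$ has measure at most $C_q(y/a)^{1/q}$. This standard estimate follows by taking the divided difference of $g$ at $q+1$ well separated points of that set.

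Let $U$ be a finite union of closed intervals on which $\lambda_0^{(q)}$ does not vanish. Apply the estimate to $\lambda-\lambda_0$ between consecutive knots. Since $j\varepsilon^{1/q}=1$, we find for every $\lambda\in\mathcal B$ and $\eta>0$ that
$$|\{x\in U:|\lambda(x)-\lambda_0(x)|\le2\eta\varepsilon\}|\le C_U\,\eta^{1/q}.$$
With probability tending to one, some $\lambda\in\mathcal B$ satisfies $\|\lambda-\hat\lambda_n\|^2\le2\int\sigma_n^2=o_P(\varepsilon^2)$. Therefore
$$|\{x\in U:|\hat\lambda_n(x)-\lambda_0(x)|\le\eta\varepsilon\}|\le C_U\,\eta^{1/q}+o_P(1). \tag{24}$$
In particular $\|\hat\lambda_n-\lambda_0\|\ge c\varepsilon$ with probability tending to one. This proves the first assertion.

The squared credible radius is $O(\int\sigma_n^2)$ by Markov's inequality, and $c_n^2\int\sigma_n^2=o_P(\varepsilon^2)$. This proves the assertion about balls. It also shows that the set $\{c_n\sigma_n>\eta\varepsilon\}$ has measure $o_P(1)$. Combine this with (24), let $\eta\downarrow0$, and let $U$ exhaust $\{\lambda_0^{(q)}\ne0\}$. ∎
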